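# Collapse and Bias Amplification in the Iterative Estimation of a Common Shape with Individual Location and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves that share a shape and differ in location and scale, such as mass spectra, can be fitted by alternating least squares and local linear smoothing, with one curve held as the reference. We determine what this iteration converges to. With $n$ curves, $T$ observations per curve and bandwidth $h$, the outcome is decided by an explicit statistic $\Theta$, the sum of terms of orders $nh^2$ and $(Th)^{-1}$ and a random boundary term. If $\Theta<1/4$, the limit has the right shape, but its amplitude is multiplied by $(1+\sqrt{1-4\Theta})/2$. If $\Theta>1/4$, the estimate collapses to a constant and the scale estimates diverge, even when the iteration starts at the truth. For peaked curves and the usual optimal bandwidth, the error grows with the number of curves and collapse begins at $n\asymp T^{2/3}$. At $n\asymp T^2$ the interval of safe bandwidths disappears. Refitting the reference curve in every sweep removes these effects and gives $\sqrt T$-normal scale estimates without undersmoothing.

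## 1 Introduction

The subject of this paper is the regression model

$$y_{it}=\alpha_i+\beta_i m(x_{it})+\varepsilon_{it},\qquad \varepsilon_{it}=\sigma_i(x_{it})\epsilon_{it},\tag{1}$$

for individuals $i=1,\dots,n$ and observations $t=1,\dots,T$. The function $m$ is common to all individuals, and $\alpha_i,\beta_i$ are individual location and scale parameters. The first individual is the reference: $\alpha_1=0$ and $\beta_1=1$.

Ma, Feng, Chen and Ying (2013) proposed (1) for mass spectra. Their procedure smooths the reference spectrum, regresses the other spectra on the result, and smooths the pooled, rescaled data. The last two steps are then repeated until convergence. Their theorems concern the estimator obtained after one pass. We ask what the repetition does.

One would expect it to be harmless. However, only one individual in $n$ carries information on the level and amplitude of $m$. Each smoothing step distorts the amplitude slightly, and the next regression step absorbs the distortion into the other $n-1$ scale parameters. The distortion accumulates until the reference individual balances it, and the correction that one individual can supply is bounded. We identify the point at which it fails.

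Model (1) is a shape-invariant model in the sense of Lawton, Sylvestre and Maggio (1972). For such models, Kneip and Gasser (1988) proved consistency, Kneip and Engel (1995) derived limit distributions for an iterative kernel method, and Vimond (2010) obtained efficient estimators for a fixed number of curves. Fraysse (2012) studied recursive estimation with a reference curve. In partially linear and related models, backfitting is known to pass a smoothing bias to the parametric part; see Rice (1986), Speckman (1988) and Van Keilegom and Carroll (2007). The closest mechanism occurs in penalized low-rank approximation. Huang, Shen and Buja (2008) point out that penalizing one factor breaks scale invariance, and they renormalize in each step. Cohen and Leplat (2024, Proposition 1) show that partially penalized scale-invariant problems generally have no minimizer.

To our knowledge, the limit of the iteration with a fixed reference has not been described before. We obtain it under random designs and heteroscedastic errors, with a sharp threshold for collapse. Below the threshold, the familiar backfitting bias $h^2$ becomes $nh^2$. The main difficulty is that one sweep must be evaluated to the order of the *square* of the stochastic error, uniformly over infinitely many sweeps on the same data.

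## 2 Main Results

### 2.1 The iterative estimation method

Let $K_h(\cdot)=K(\cdot/h)/h$. Our $h$ is the pooled bandwidth, called $h^*$ by Ma et al. (2013). Their procedure is the following.

(a) Compute an initial curve $\hat m_0$ by smoothing the first individual.

(b) For $i\ge2$, let $(\hat\alpha_{i,k},\hat\beta_{i,k})$ be the least squares coefficients of $y_{it}$ on $(1,\hat m_k(x_{it}))$. Keep $(\hat\alpha_{1,k},\hat\beta_{1,k})=(0,1)$.

(c) Let $\hat m_{k+1}(x)$ be the component $g_0$ of the minimizer of
$$\sum_{i=1}^n\sum_{t=1}^TK_h(x_{it}-x)\big[y_{it}-\hat\alpha_{i,k}-\hat\beta_{i,k}\{g_0+g_1(x_{it}-x)\}\big]^2.$$
This is the local linear fit to $(y_{it}-\hat\alpha_{i,k})/\hat\beta_{i,k}$ with weights $\hat\beta_{i,k}^2$.

(d) Apply (b) and (c) for $k=0,1,2,\dots$.

We say that the iteration *collapses* if $\hat m_k$ converges uniformly to a constant as $k\to\infty$.

### 2.2 Large Sample Properties

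We let $T\to\infty$ under the following conditions.

- **C1.** $m$ is nonconstant and twice continuously differentiable on $[0,1]$.
- **C2.** The $x_{it}$ are i.i.d. with a positive Lipschitz density $f$ on $[0,1]$.
- **C3.** The $\epsilon_{it}$ are i.i.d. sub-Gaussian with mean 0 and variance 1, independent of the design. The $\sigma_i$ are uniformly Lipschitz and uniformly bounded away from 0 and $\infty$. The $\beta_i$ are nonrandom and uniformly bounded, and $B=\sum_{i\ge2}\beta_i^2\asymp n$.
- **C4.** $K$ is a symmetric Lipschitz density supported in $[-1,1]$ and maximal at 0, and $K'$ has bounded variation.
- **C5.** For some $\gamma\in(0,1)$,
$$T^\gamma\le n\le T^{1/\gamma},\qquad T^{\gamma-1}n^{-1/2}\le h\le T^{-\gamma},\qquad T^{-1}=O\{h+(nTh)^{-1/2}\}.$$

Condition C4 covers the Epanechnikov kernel. The last part of C5 is automatic if $n=O(T^2)$ or if $Th$ is bounded away from zero. We allow any starting curve with $\|\hat m_0-m\|_\infty\le T^{-\gamma}$, including $m$ itself. Since $\gamma$ may be decreased, step (a) with bandwidth $T^{-1/3}$ qualifies with probability tending to one. The exceptional events below do not depend on the starting curve.

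Write $\langle u,v\rangle=\int uvf$ and
$$\bar m=\langle1,m\rangle,\quad w=m-\bar m,\quad V=\langle w,w\rangle,\quad \sigma^2(x)=B^{-1}\sum_{i\ge2}\beta_i^2\sigma_i^2(x).$$
Let $\mathcal P$ be the orthogonal projection onto $\mathrm{span}\{1,w\}$, and let $v^\perp=v-\mathcal Pv$. With $\mu_2=\int u^2K(u)du$, put
$$A=-\frac{\mu_2\langle w,m''\rangle}{2V},\qquad D=\frac{K(0)-\int K^2}{V}\int_0^1\sigma^2(x)\,dx .$$
Then $D\asymp1$. If $f$ is uniform and $m'(0)=m'(1)=0$, as for peaks on a flat background, then $A=\mu_2\int m'^2/(2V)>0$.

The endpoints also contribute. Let $\mu_{j,a}=\int_{-a}^\infty u^jK(u)du$ and
$$\psi(v)=\int_0^\infty\frac{\mu_{2,a}-\mu_{1,a}(v-a)}{\mu_{0,a}\mu_{2,a}-\mu_{1,a}^2}K(v-a)\,da-1,\qquad v\ge0.$$
This function vanishes for $v\ge2$. For $j=0,1$ define
$$Z_j=\frac1T\sum_{i\ge2}\sum_t\beta_i\varepsilon_{it}\,\psi\Big(\frac{|x_{it}-j|}{h}\Big)=O_p\big(\sqrt{nh/T}\big).$$
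The limit depends on the two statistics
$$\Theta=ABh^2+\frac{D}{Th}-\frac{w(0)Z_0+w(1)Z_1}{V},\qquad \Pi=\frac{\mu_2}2Bh^2\langle1,m''\rangle+Z_0+Z_1.\tag{2}$$
Both are $O_p(\Lambda)$, where $\Lambda=1+nh^2+(Th)^{-1}$.

**Theorem 1.** *Assume C1–C5 and fix $\epsilon>0$. The following hold outside an event of probability $o(1)$.*

*(i) If $\Theta\le\frac14-\epsilon\Lambda$, the iteration converges. With $s_\Theta=(1+\sqrt{1-4\Theta})/2$, its limit satisfies*
$$\Big\|\hat m_\infty-\bar m-\frac{\Pi}{s_\Theta}-s_\Theta(m-\bar m)\Big\|_\infty=o_p(s_\Theta),\qquad \max_{i\ge2}|s_\Theta\hat\beta_{i,\infty}-\beta_i|=o_p(1).$$

*(ii) If $\Theta\ge\frac14+\epsilon\Lambda$, the iteration collapses, and $|\hat\beta_{i,k}|\to\infty$ geometrically for every $i\ge2$ with $|\beta_i|\ge\epsilon$.*

**Remark 1.** The transition is discontinuous: as $\Theta$ increases to $1/4$, the amplitude falls to one half of its true value and then jumps to zero. In case (ii), steps (b) and (c) have no fixed point within $T^{-\gamma}$ of $m$, so no other numerical solver would find one there.

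**Remark 2.** The proof shows that the shape of $\hat m_k$ settles in a bounded number of sweeps, while its amplitude obeys
$$s_{k+1}=s_k\big[1+B^{-1}\{s_k(1-s_k)-\Theta+o_p(\Lambda)\}\big].$$
The term $s(1-s)\le1/4$ is the correction supplied by the reference. The relative change per sweep is small, so an iteration that is collapsing can appear to have converged.

The next result concerns the bandwidth that is optimal after one pass.

**Theorem 2.** *Assume C1–C5, $h\asymp(nT)^{-1/5}$ and $n=o(T^{2/3})$. With probability tending to one the iteration converges, and uniformly in $x$ and $i\ge2$,*
$$\hat m_\infty(x)-m(x)=\frac{\mu_2}2Bh^2\,\mathcal Pm''(x)+o_p(nh^2),\qquad \hat\beta_{i,\infty}-\beta_i=\beta_iABh^2+o_p(nh^2).$$

Thus the part of the local linear bias that lies in $\mathrm{span}\{1,m\}$ is multiplied by $B$. If this part is nonzero, the error has exact order $n^{3/5}T^{-2/5}$. Discarding all individuals except the first would give the smaller error $T^{-2/5}$.

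A remedy is to renormalize in every sweep, as in the power method. Insert the following step before (b).

(b′) Replace $\hat m_k$ by $a+b\hat m_k$, where $(a,b)$ are the least squares coefficients of $y_{1t}$ on $(1,\hat m_k(x_{1t}))$.

**Theorem 3.** *Assume C1–C5. With probability tending to one, the curves produced by (b′) converge geometrically to a limit $\check m$, and for a constant $C$,*
$$\|\check m-m\|_\infty\le C(\log T)^C\{h^2+(nTh)^{-1/2}+T^{-1/2}\}.$$
*If $h\asymp(nT)^{-1/5}$, then for fixed $x\in(0,1)$ and $i\ge2$, this curve and its scale estimates satisfy*
$$\begin{aligned}\check m(x)-m(x)={}&\frac{\mu_2}2h^2(m'')^\perp(x)+\frac{\sum_{l\ge2}\sum_t\beta_lK_h(x_{lt}-x)\varepsilon_{lt}}{BTf(x)}\\&+\frac1T\sum_t\Big\{1+\frac{w(x)w(x_{1t})}V\Big\}\varepsilon_{1t}+o_p(h^2+T^{-1/2}),\\ \check\beta_i-\beta_i={}&\frac1{TV}\sum_t\{w(x_{it})\varepsilon_{it}-\beta_iw(x_{1t})\varepsilon_{1t}\}+o_p(T^{-1/2}).\end{aligned}$$

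Hence $\check\beta_i$ has the normal limit in Theorem 4 of Ma et al. (2013), without an undersmoothed bandwidth. Here C5 allows $n=O(T^4)$.

### 2.3 Bandwidth Selection

We return to the unmodified iteration.

**Corollary 1.** *Assume C1–C5 and $A>0$, and fix $\epsilon>0$.*

*(i) Let $n=o(T^2)$, $h_-=4D/T$ and $h_+=(4AB)^{-1/2}$. The probability of collapse tends to 1 if $h\le(1-\epsilon)h_-$ or $h\ge(1+\epsilon)h_+$. It tends to 0 if $(1+\epsilon)h_-\le h\le(1-\epsilon)h_+$. In the latter range, $\hat m_\infty$ is consistent if and only if $h/h_-\to\infty$ and $h/h_+\to0$.*

*(ii) Let $h\asymp(nT)^{-1/5}$. The probability of collapse tends to 1 if $\liminf4ABh^2>1$ and to 0 if $\limsup4ABh^2<1$. The transition occurs at $n\asymp T^{2/3}$.*

*(iii) Let $n\asymp T^2$ and $(w(0),w(1))\ne(0,0)$. The probability of collapse tends to 1 if $Th\to0$ or $Th\to\infty$. If $Th\asymp1$, it equals*
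$$\Phi\Big(\frac{ABh^2+D/(Th)-1/4}{\upsilon}\Big)+o(1),\qquad \upsilon^2=\frac{Bh\int_0^2\psi^2}{TV^2}\sum_{j=0}^1w(j)^2\sigma^2(j)f(j)\asymp1,$$
*where $\Phi$ is the standard normal distribution function. It is therefore bounded away from zero along every bandwidth sequence allowed by C5.*

The cross-validation rule of Ma et al. (2013) refits a location and a scale for each held-out individual. Its value is unchanged by nondegenerate affine transformations of $\hat m_k$, so it cannot detect the loss of amplitude.

## 3 Application to Mass Spectrometry Data

Registered spectra share their design points. Without noise, the threshold can then be computed exactly for any $n$, any $T$ and any linear smoother.

**Proposition 1.** *Suppose that all individuals have the same design and there are no errors. Let step (c) apply a matrix $S$ that preserves constants to the weighted average of the rescaled spectra. Let $\lambda$ be the least squares slope of the vector $m$ on $Sm$, and suppose $\lambda>1$. If $4B\lambda(\lambda-1)>1$, then from any starting curve positively correlated with $m$, the centered part of $\hat m_k$ tends to zero and $|\hat\beta_{i,k}|\to\infty$ for all $i\ge2$ with $\beta_i\ne0$. Otherwise the recursion for the scale estimates has a fixed point.*

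The estimates reported for 33 liver cancer patients in Table 2 of Ma et al. (2013) give $B\approx50.3$. For noiseless spectra with these scales, the condition holds once $\lambda\ge1.005$. A smoother that reduces the amplitude by half a percent is already too strong. This calculation uses only the published coefficients; we have not reanalyzed the spectra.

## 4 Discussion

Fixing one individual costs nothing for identification, but imposing the constraint inside a smoothing iteration changes the estimator. The one-pass results of Ma et al. (2013) are unaffected. If further sweeps are wanted, step (b′) should be included.

We have not treated the critical window $\Theta-1/4=o(\Lambda)$. When $n\gg T^2$, C5 also excludes bandwidths with $T/n\ll h\ll1/T$. There the $O(1/T)$ effect of estimating the individual parameters can dominate the other errors in the shape, and a different expansion would be needed.

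## Appendix

We first set up notation and prove three lemmas. Subtracting $\alpha_i+\beta_i\bar m$ from the responses and $\bar m$ from all iterates, we may assume $\alpha_i=0$ and $m=w$. The letter $C$ denotes a constant and $L$ a quantity $C(\log T)^C$; both may change between occurrences. Put
$$\eta=T^{-\gamma/4},\quad r=(nTh)^{-1/2},\quad\kappa=1+(Th)^{-1},\quad\delta=h^2+r+T^{-1},\quad\Delta=h+r.$$
Condition C5 gives
$$h\kappa\le2\eta^4,\qquad\delta\le C\Delta\le C\eta^3,\qquad r^2\kappa\le2\eta^6,\qquad\Lambda\kappa/n\le C\eta^4.\tag{3}$$

For functions and signed measures on $[0,1]$, define
$$\|v\|=\|v\|_\infty+h\,\mathrm{Lip}(v),\qquad|\zeta|_h=h^{-1}\sup_{|I|\le h}|\zeta(I)|,$$
where $I$ ranges over intervals. We identify a density with its measure. The first norm is submultiplicative. Integration by parts gives $|\int_Iv\,d\zeta|\le h\|v\||\zeta|_h$ for $|I|\le h$, and hence $|\int v\,d\zeta|\le2\|v\||\zeta|_h$.

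Let $z=(1,(x'-x)/h)^\top$ and $M_\zeta(x)=\int K_h(x'-x)zz^\top\zeta(dx')$. For $\nu\ge0$ with $|\nu-f|_h=o(1)$, set
$$\omega_\nu(x,x')=(1,0)M_\nu(x)^{-1}zK_h(x'-x),\qquad S_\nu\zeta(x)=\int\omega_\nu(x,x')\zeta(dx').$$
The local linear fit to responses $y$ with weights $\nu$ is $S_\nu(y\nu)$. By C4, the entries of $K_hzz^\top$ and their $x$-derivatives have total variation $O(h^{-1})$ and $O(h^{-2})$ in $x'$. Thus $\|M_\zeta\|\le C|\zeta|_h$. Since $M_f$ is uniformly positive definite, $\|M_\nu^{-1}\|\le C$, and
$$\begin{gathered}\|S_\nu\zeta\|\le C|\zeta|_h,\qquad\|S_\nu\zeta-S_{\nu'}\zeta\|\le C|\nu-\nu'|_h|\zeta|_h,\\ |\omega_\nu|\le CK_h,\qquad|\omega_\nu-\omega_f|\le C|\nu-f|_hK_h.\end{gathered}\tag{4}$$
The remainder $R(x,x')=w(x')-w(x)-w'(x)(x'-x)$ satisfies $|R|+h|\partial_xR|\le Ch^2$ for $|x'-x|\le h$. Since linear functions are reproduced,
$$\|S_\nu(w\nu)-w\|\le Ch^2,\qquad S_\nu(w\nu)-w=\tfrac12\mu_2h^2m''+o(h^2)\ \text{ uniformly on }[h,1-h].\tag{5}$$

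For $\phi\in\{1,w\}$, let $\phi^\dagger(x')=\int\phi(x)f(x)\omega_f(x,x')dx$, so that $\langle\phi,S_f\zeta\rangle=\int\phi^\dagger d\zeta$. Replacing $f$ and $\phi$ by constants within each window gives, uniformly in $x$,
$$\phi^\dagger(x)-\phi(x)=\phi(0)\psi(x/h)+\phi(1)\psi((1-x)/h)+O(h).\tag{6}$$
The matrix $M_f$ is $C$-Lipschitz on $[h,1-h]$. Hence $\phi^\dagger$ is $C$-Lipschitz on $[2h,1-2h]$, and it is $C/h$-Lipschitz elsewhere. Summing over intervals of length $h$ yields
$$\Big|\int(\phi^\dagger-\phi)\,d\zeta\Big|\le Ch|\zeta|_h.\tag{7}$$

### A.1 The iteration in coordinates

Let $F_i$ put mass $1/T$, and $G_i$ mass $\varepsilon_{it}/T$, at each $x_{it}$. Write a curve as
$$c+s(w+e),\qquad\mathcal Pe=0,$$
so that the truth is $(e,c,s)=(0,0,1)$. For $i\geq1$, let $(a_i,b_i)=(a_i(e),b_i(e))$ be the least squares coefficients of individual $i$ on $(1,u)$, where $u=w+e$. Define
$$\begin{aligned}B\nu&=s^2F_1+\sum_{i\ge2}b_i^2F_i,\\ B\xi&=s\big[\{(1-s)w-c\}F_1+G_1\big]+\sum_{i\ge2}b_i\big[\{(\beta_i-b_i)w-a_i\}F_i+G_i\big],\\ H&=H(e,c,s)=S_\nu(w\nu)-w+S_\nu\xi.\end{aligned}\tag{8}$$
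For $i\ge2$, step (b) gives $\hat\beta_i=b_i/s$ and rescaled responses $c+s(y_{it}-a_i)/b_i$. The same formulas hold for the reference with $(c,s)$ in place of $(a_1,b_1)$. Step (c) therefore returns exactly $c+s(w+H)$. Writing $H=p+qw+H^\perp$, one sweep is
$$c^+=c+sp,\qquad s^+=s(1+q),\qquad e^+=H^\perp/(1+q).\tag{9}$$
Formula (8) also makes sense at $s=0$, where it omits the reference and does not depend on $c$.

Finally, put
$$X=B^{-1}\sum_{i\ge2}\beta_i^2(F_i-f),\quad Y=B^{-1}\sum_{i\ge2}\beta_iG_i,\quad\phi_1=\frac{\langle\sigma^2w,w\rangle}{V^2},\quad\phi_2=\frac{(\sigma^2w)^\perp}V,$$
$$\nu'=(1+\phi_1/T)f+X,\qquad\xi'=Y+\phi_2f/T.$$

### A.2 Concentration

**Lemma 1.** *With probability tending to one, the following hold.*

*(a) For all $i,t$ and all $\phi\in\{w^j,\sigma_i^2w^j:j=0,1,2\}$,*
$$|\varepsilon_{it}|\le L,\quad|F_i-f|_h+|G_i|_h\le L\sqrt{\kappa/(Th)},\quad\Big|\int\phi\,d(F_i-f)\Big|+\Big|\int\phi\,dG_i\Big|\le LT^{-1/2}.$$
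*In particular, $|F_i|_h\le L\kappa$. Also $|n^{-1}\sum_iF_i|_h\le C$ and $|X|_h+|Y|_h\le Lr$.*

*(b) For every $v$ with $\|v\|\le1$, all but at most $C/(Th\eta^3)$ individuals satisfy*
$$J_i(v):=\Big|\int v\,d(F_i-f)\Big|+\Big|\int vw\,d(F_i-f)\Big|+\Big|\int v\,dG_i\Big|\le L\eta.$$

*(c) At $(e,c,s)=(0,0,0)$, we have $|\nu-\nu'|_h+|\xi-\xi'|_h\le L\eta\delta$.*

*Proof.* Take a grid of mesh $T^{-C}$, with $C$ so large that, with probability tending to one, no cell contains two design points. In (a) and (c), rounding an interval to the grid adds or removes at most two atoms, and their masses are within the asserted bounds. It therefore suffices to treat polynomially many intervals. Part (a) follows from sub-Gaussian tails, Bernstein's inequality and a union bound. By enlarging $L$, the failure probability for one individual can be made smaller than any fixed power of $1/T$.

For (b), piecewise linear approximation gives an $\eta$-net of the unit ball in the supremum norm with at most $\exp\{C/(\eta h)\}$ elements. For fixed $v$, the events $J_i(v)>\eta$ are independent, each with probability at most $6e^{-T\eta^2/C}$. Since $T\eta^2\gg\log n$, the probability that at least $j$ of them occur is at most $e^{-jT\eta^2/(2C)}$. Take $j=\lceil C'/(Th\eta^3)\rceil$ with $C'$ large, and sum over the net. Passing from the net to the ball costs $L\eta$, by (a).

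For (c), write $d_i=b_i-\beta_i$. At the origin,
$$\nu-f-X=B^{-1}\sum_{i\ge2}(2\beta_id_i+d_i^2)F_i,\qquad\xi-Y=B^{-1}\sum_{i\ge2}\{d_iG_i-b_i(a_i+d_iw)F_i\}.\tag{10}$$
Here $(a_i,d_i)^\top=\Gamma_i^{-1}\int(1,w)^\top dG_i$. If the design of individual $i$ satisfies its bounds in (a), the Gram matrix is $\Gamma_i=\mathrm{diag}(1,V)+O(LT^{-1/2})$. Given such a design, $a_i$ and $d_i$ are centered, and up to $O(LT^{-3/2})$,
$$E\,d_i^2=\frac{\langle\sigma_i^2w,w\rangle}{TV^2},\qquad E\,a_id_i=\frac{\langle\sigma_i^2w,1\rangle}{TV},\qquad E\,d_i\varepsilon_{it}=\frac{(\sigma_i^2w)(x_{it})}{TV}.$$
Multiply the $i$th summands in (10) by the indicator that individual $i$ satisfies (a). By the Cauchy–Schwarz inequality, the truncation has a negligible effect on expectations. The truncated measures of an interval $I$ thus have means $T^{-1}\int_I\phi_1f$ and $T^{-1}\int_I\phi_2f$, up to $O(LhT^{-3/2})$.

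The truncated summands are independent and bounded by $LT^{-1/2}\min\{F_i(I),h\kappa\}$, and $EF_i(I)^2\le Ch^2\kappa$. Bernstein's inequality bounds the deviations from the means by
$$LhT^{-1/2}\big(\sqrt{\kappa/n}+\kappa/n\big)\le Lhr\sqrt{h\kappa}.$$
Dividing by $h$ and using (3) proves (c). ∎

From now on we work on the event of Lemma 1.

### A.3 Derivatives of one sweep

For $1\le\rho=O(\sqrt\Lambda)$, let
$$\mathcal D(\rho)=\{(e,c,s):\mathcal Pe=0,\ \|e\|\le\eta,\ |c|\le\rho,\ 0\le s\le\rho\}.$$
Derivatives in $e$ are taken in directions $v$ with $\mathcal Pv=0$ and $\|v\|\le1$.

**Lemma 2.** *Uniformly on $\mathcal D(\rho)$, we have $|\nu-f|_h+|\xi|_h+\|H\|\le L\eta^2$ and*
$$|\partial_e\nu|_h+|\partial_e\xi|_h+\|\partial_eH\|\le L\eta,\qquad\|\partial_cH\|+\|\partial_sH\|\le L\rho\kappa/n.$$
*The bounds on $H$ and its derivatives also hold for $e^+$. Moreover,*
$$B\begin{pmatrix}\partial_cp&\partial_sp\\\partial_cq&\partial_sq\end{pmatrix}=\begin{pmatrix}-s&-c\\0&1-2s\end{pmatrix}+O(L\eta\rho).\tag{11}$$

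*Proof.* The Gram matrix $\Gamma_i$ of $(1,u)$ under $F_i$ is $\mathrm{diag}(1,V)+o(1)$, so
$$|a_i|+|b_i-\beta_i|\le L(\|e\|+T^{-1/2}).\tag{12}$$
Differentiating the normal equations in direction $v$ gives
$$\Gamma_i\binom{\dot a_i}{\dot b_i}=-b_i\int\binom1uv\,dF_i+\binom01\int v\,\{(\beta_iw-a_i-b_iu)\,dF_i+dG_i\}.$$
Since $\mathcal Pv=0$,
$$|\dot a_i|+|\dot b_i|\le CJ_i(v)+L(\|e\|+T^{-1/2}).\tag{13}$$
This is at most $L$ for all individuals, and at most $L\eta$ outside the exceptional set of Lemma 1(b). The measures $\dot\nu$ and $\dot\xi$ are dominated in absolute value by $\varpi=LB^{-1}\sum_{i\ge2}(|\dot a_i|+|\dot b_i|)F_i$, and
$$|\varpi|_h\le L\eta+Lr^2\kappa/\eta^3\le L\eta.$$

The other derivatives are $\partial_c\nu=0$ and
$$B\partial_s\nu=2sF_1,\qquad B\partial_c\xi=-sF_1,\qquad B\partial_s\xi=\{(1-2s)w-c\}F_1+G_1.\tag{14}$$
These derivatives of $\nu$ and $\xi$ are dominated by $\varpi=L\rho F_1/n$, with $|\varpi|_h\le L\rho\kappa/n$. Integrating from the origin gives
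$$|\nu-f|_h+|\xi|_h\le L(\delta+\eta^2+\rho^2\kappa/n)\le L\eta^2.$$
Then (4) and (5) bound $H$.

The value $H(x)$ is the first coordinate of $\vartheta(x)=M_\nu^{-1}\int K_hz\,(R\,d\nu+d\xi)$, and $\|\vartheta\|\le C(h^2+|\xi|_h)$. Thus, whenever $\dot\nu$ is dominated by $\varpi$,
$$\dot H=S_\nu\dot\xi+\int\omega_\nu\,(R-z^\top\vartheta)\,d\dot\nu,\qquad\|\dot H\|\le C|\dot\xi|_h+C(h^2+|\xi|_h)|\varpi|_h.\tag{15}$$
This proves the derivative bounds for $H$, and (9) transfers them to $e^+$.

For a derivative in $c$ or $s$, (4) and (15) also give $\int|\dot H-S_f\dot\xi|\,dx\le L\eta^2\varpi([0,1])$. The boundary strips in (6) have $F_1$-mass at most $Lh\kappa$. Hence, for $\phi\in\{1,w\}$,
$$\langle\phi,\dot H\rangle=\int\phi\,d\dot\xi+O(L\eta\rho/n).$$
Substituting (14) and using Lemma 1(a) proves (11). ∎

### A.4 The drift without the reference

By Lemma 2, $e\mapsto e^+(e,0,0)$ maps the ball $\|e\|\le\eta$ into itself with Lipschitz constant $L\eta$. Its value at zero has norm at most $L\delta$. It therefore has a unique fixed point $e_*$, and $\|e_*\|\le L\delta$. Let $p_*,q_*$ be the values of $p,q$ at $(e_*,0,0)$, and set $\theta=-Bq_*$ and $\pi=Bp_*$.

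**Lemma 3.** *We have $\theta=\Theta+o_p(n\Delta^2)$ and $\pi=\Pi+o_p(n\Delta^2)$.*

*Proof.* Evaluate everything at $(e,c,s)=(e_*,0,0)$. Lemmas 1 and 2 give
$$|\nu-\nu'|_h+|\xi-\xi'|_h\le L\eta\Delta,\qquad|\nu-f|_h+|\xi|_h+\|e\|\le L\Delta.\tag{16}$$
For $\phi\in\{1,w\}$, (5) gives
$$\langle\phi,H\rangle=\tfrac12\mu_2h^2\langle\phi,m''\rangle+o(h^2)+\underbrace{\int\phi\,d\xi}_{\mathrm I}+\underbrace{\int(\phi^\dagger-\phi)\,d\xi}_{\mathrm{II}}+\underbrace{\langle\phi,(S_\nu-S_f)\xi\rangle}_{\mathrm{III}}.\tag{17}$$
The measure $\xi-e\nu$ is a weighted sum of least squares residuals, so it annihilates $1$ and $w+e$. This gives the exact identities
$$\int d\xi=\int e\,d\nu,\qquad\int w\,d\xi=\int we\,d\nu-\Big(\int e\,d\xi-\int e^2d\nu\Big).\tag{18}$$
Since $\langle\phi,e\rangle=0$, relations (4), (7), (16) and (18) show that I, II and III are $O(L\Delta^2)$. Hence so are $p_*$ and $q_*$. As $\phi_2$ is Lipschitz, $\|S_f(\phi_2f)-\phi_2\|\le Ch$. The equation $e=H^\perp/(1+q_*)$ now yields
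$$\|e-S_fY-\phi_2/T\|\le L\eta\Delta.\tag{19}$$

Call a term negligible if it is $o_p(\Delta^2)$. Substituting (16) and (19) into any of the second-order terms above costs $O(L\eta\Delta^2)$, which is negligible. We use two further facts.

First, suppose $\|\chi\|_\infty\le L\Delta$. Then $\int\chi\,dY$ is negligible if $\chi$ depends only on the design, and $\int\chi\,dX$ is negligible if $\chi$ is nonrandom. Indeed, their conditional and unconditional standard deviations, respectively, are at most $L\Delta(nT)^{-1/2}=L\Delta r\sqrt h$.

Second,
$$\langle\phi,S_f(\phi_2f)\rangle=O(h^2).\tag{20}$$
To see this, subtract $\langle\phi,\phi_2\rangle=0$. In the interior, $\omega_f(x,x')f(x')=K_h(x'-x)\{1+O(h)\}$, and the boundary strips contribute $O(h^2)$. Up to $O(h^2)$, what remains is
$$\iint_{[0,1]^2}(\phi f)(x)K_h(x'-x)\{\phi_2(x')-\phi_2(x)\}\,dx'dx.$$
Symmetrizing in $(x,x')$ produces a product of two Lipschitz increments, which proves (20).

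*Term II.* By (6), (20) and the first fact, II equals $\{\phi(0)Z_0+\phi(1)Z_1\}/B$ up to a negligible term.

*Term III.* Replace $(\nu,\xi)$ by $(\nu',\xi')$. The part involving $Y$ is negligible by (4) and the first fact, because $\nu'$ depends only on the design. For the part involving $\phi_2f/T$, use
$$M_{\nu'}^{-1}-M_f^{-1}=-(\phi_1/T)M_f^{-1}-M_f^{-1}M_XM_f^{-1}+O(L\Delta^2).$$
The three resulting terms are negligible by (20), the first fact, and $T^{-1}=O(\Delta)$, respectively.

*Term I.* Since $\langle\phi,e\rangle=0$,
$$\int\phi e\,d\nu=\int\phi\,S_fY\,dX+T^{-1}\int\phi\phi_2\,dX+o(\Delta^2).$$
The first integral is $\int\chi\,dY$ with $\chi(x')=\int\phi(x)\omega_f(x,x')X(dx)$ and $\|\chi\|_\infty\le C|X|_h$. Both terms are therefore negligible.

In the bracket in (18), the two terms $T^{-2}\langle\phi_2,\phi_2\rangle$ cancel, and the cross terms between $Y$ and $\phi_2/T$ are negligible. What remains is $\iint Q\,dY\,dY$, where
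$$Q(x,x')=\omega_f(x,x')-\int\omega_f(y,x)\omega_f(y,x')f(y)\,dy.$$
We have $|Q|\le Ch^{-1}\mathbf 1\{|x-x'|\le2h\}$. The off-diagonal part of this quadratic form thus has mean zero and variance $O\{(nT)^{-2}h^{-1}\}=O(r^4h)$, and is negligible. For $x\in[2h,1-2h]$,
$$Q(x,x)=\frac{K(0)-\int K^2+O(h)}{hf(x)}.$$
The diagonal part $(BT)^{-2}\sum_{i\ge2}\sum_t\beta_i^2\varepsilon_{it}^2Q(x_{it},x_{it})$ therefore has mean $VD\{1+O(h)\}/(BTh)$ and standard deviation $O\{r^2(nT)^{-1/2}\}$.

Consequently I is negligible for $\phi=1$ and equals $-VD/(BTh)+o_p(\Delta^2)$ for $\phi=w$. Substitute into (17), using $p_*=\langle1,H\rangle$ and $q_*=\langle w,H\rangle/V$. ∎

### A.5 Proof of Theorem 1

By Lemma 3, it suffices to argue on the event $|\theta|+|\pi|\le C_1\Lambda$, for an arbitrary fixed $C_1$, with $(\theta,\pi,\epsilon/2)$ in place of $(\Theta,\Pi,\epsilon)$. Put $\ell=\sqrt\Lambda$.

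If $Th\to0$, then C5 forces $h=o(r)$. In that case $\Theta=\{D+o_p(1)\}/(Th)$, and case (i) has vanishing probability. Passing to subsequences, we may assume $\kappa=O(1)$ in case (i). We take $\rho=C_0\ell$ in case (i) and $\rho=C_0$ in case (ii), where $C_0$ will depend only on $C_1$ and $\epsilon$. In both cases $\rho^2\kappa=O(\Lambda)$.

*Reduction to two coordinates.* The first application of step (b) gives coefficients $(0,\beta_i)+O(L\eta^2)$, uniformly in $i$. By Lemma 1(a), (4) and (5), $\|\hat m_1-w\|\le L\eta^2$. Let $(e_k,c_k,s_k)$ be the coordinates of $\hat m_k$. While they remain in $\mathcal D(\rho)$, Lemma 2 gives $\|e_{k+1}\|\le\eta$ and
$$\|e_{k+1}-e_*\|\le L\eta\|e_k-e_*\|+L\Lambda/n.$$
Hence $\|e_k-e_*\|\le L\Lambda/n$ for $k\ge k_0$, where $k_0$ depends only on $\gamma$. Since $\|H\|\le L\eta^2$, we still have $(c_{k_0},s_{k_0})=(0,1)+o(1)$.

Now integrate (11) in $s$ from $0$ at $e=e_*$, and then move from $e_*$ to $e_k$. Uniformly over $k\ge k_0$ before exit from $\mathcal D(\rho)$,
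$$Bq_k=s_k(1-s_k)-\theta+O(L\eta\Lambda),\qquad Bp_k=\pi-s_kc_k+O(L\eta\Lambda).\tag{21}$$

*Case (ii).* Here $Bq_k\le-\epsilon\Lambda/4$ and $1+q_k>0$. So $s_k$ stays positive and decreases geometrically, with $\sum_{k\ge k_0}s_k\le8B/(\epsilon\Lambda)$. Also
$$|c_{k+1}|\le|c_k|+(C_1+1)\Lambda s_k/B.$$
With $C_0=2+8(C_1+1)/\epsilon$, the orbit never exits. Then $s_k\to0$ and $\sum_k|c_{k+1}-c_k|<\infty$, so the iteration collapses. Divergence of $\hat\beta_{i,k}=b_i(e_k)/s_k$ follows from (12).

*Case (i).* Let $s_\pm=\frac12\pm(\frac14-\theta)^{1/2}$ and $c_+=\pi/s_+$. Then $s_+-\frac12=\frac12-s_-\asymp\ell$ and $|c_+|\le C\ell$. For $s_k\ge\frac12$, put $\tau_k=s_k(s_k-s_-)/B$, so that $\ell/(CB)\le\tau_k=o(1)$. Equations (9) and (21) become
$$\begin{aligned}s_{k+1}&=s_k+\tau_k\{s_+-s_k+o(\ell)\},\\ c_{k+1}-c_+&=(1-s_k^2/B)(c_k-c_+)+B^{-1}s_k\{c_+(s_+-s_k)+o(\Lambda)\}.\end{aligned}\tag{22}$$
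Choose a neighborhood of $s_+$ of radius $o(\ell)$, outside which the remainders in the two lines are at most $|s_+-s_k|/2$ and $\ell|s_+-s_k|$. The sequence $s_k$ moves monotonically toward this neighborhood, enters it after finitely many steps and stays there. In particular, $s_k>\frac12$ throughout.

Before entry, the last term in (22) is at most $C|s_{k+1}-s_k|$ in absolute value, so $|c_k-c_+|\le C\ell$. These constants depend only on $C_1$ and $\epsilon$. After entry, that term is $o(\ell)s_k^2/B$. For large $C_0$, the orbit therefore never exits $\mathcal D(\rho)$, and it eventually remains in a convex set
$$\mathcal U=\{\|e-e_*\|\le L\Lambda/n,\ \ |c-c_+|+|s-s_+|\le o(\ell)\}.$$

On $\mathcal U$, Lemma 2 and the argument for (21) give
$$\begin{aligned}\partial_ss^+&=1-s_+(2s_+-1)/B+o(\Lambda/B),&\partial_cs^+&=o(\Lambda/B),\\\partial_cc^+&=1-s_+^2/B+o(\Lambda/B),&\partial_sc^+&=O(\Lambda/B).\end{aligned}$$
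Also $\partial_e(c^+,s^+)=O(L\eta\ell)$, $\partial_ee^+=O(L\eta)$ and $\partial_{(c,s)}e^+=O(L\ell/n)$. Use the norm $|s|+\epsilon_1|c|+\ell\sqrt\eta\,\|e\|$, with $\epsilon_1>0$ a small constant. Checking the three coordinate directions separately shows that the derivative of (9) has norm at most $1-\Lambda/(CB)$ on $\mathcal U$. Successive differences of the orbit thus decrease geometrically, and it converges in $\mathcal U$. The stated expansions follow from Lemma 3 and (12). ∎

### A.6 Proof of Theorem 2

Here $r\asymp\delta\asymp h^2$, $nh^2\to0$ and $\kappa\to1$. By the proof of Theorem 1(i), there is a limit $(e,c,s)$ with $d:=|c|+|s-1|=o_p(1)$. At this limit, $p=q=0$.

Passing from $(e_*,0,0)$ to $(e_*,0,1)$ adds $F_1/B$ to $\nu$ and $G_1/B$ to $\xi$. Apply (15) along the segment between these pairs of measures. The change in $H$ has norm at most $L\{(Th)^{-1/2}+\delta\}/n\le L\eta h^2$. Lemma 2 then gives $\|e-e_*\|\le L\eta h^2+Ld/n$. Integrating (11) from $(0,1)$ to $(c,s)$, we obtain
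$$0=Bq=-\theta-(s-1)+o_p(d+nh^2),\qquad0=Bp=\pi-c+o_p(d+nh^2).$$
Both $Z_j$ and $(Th)^{-1}$ are $o_p(nh^2)$. By Lemma 3,
$$s-1=-ABh^2+o_p(nh^2),\qquad c=\tfrac12\mu_2Bh^2\langle1,m''\rangle+o_p(nh^2).$$
Finally, $L(\|e\|+T^{-1/2})=o_p(nh^2)$. The claims follow from $\hat m_\infty-m=c+(s-1)w+se$, from $\hat\beta_{i,\infty}=b_i(e)/s$, and from (12). ∎

### A.7 Proof of Theorem 3

Step (b′) sets $(c,s)=(a_1(e),b_1(e))$, so a sweep is the map $e\mapsto e^+(e,a_1(e),b_1(e))$. As in A.5, the first sweep enters the ball $\|e\|\le\eta$. By Lemma 2 with $\rho=2$ and by (13), the map sends this ball into itself with Lipschitz constant $L\eta+L\kappa/n\le L\eta$. The iterates therefore converge geometrically to a fixed point $e_\circ$.

At $e=0$, the reference contributes at most
$$Ln^{-1}\big\{\sqrt{\kappa/(Th)}+\kappa T^{-1/2}\big\}\le Lr\sqrt{\kappa/n}\le L\eta\delta$$
to $|\xi|_h$. Thus $\|e_\circ\|\le L\delta$, and $|\xi-\xi'|_h\le L\eta\delta$ at the fixed point. Since $\check m=a_1(e_\circ)+b_1(e_\circ)(w+e_\circ)$, the uniform bound follows from (12).

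Now let $h\asymp(nT)^{-1/5}$. Then C5 gives $\kappa=O(1)$ and $\delta=O(h)$. By (4), (5) and $\langle\phi,S_fY\rangle=O_p\{(nT)^{-1/2}\}$,
$$e_\circ(x)=\tfrac12\mu_2h^2(m'')^\perp(x)+S_fY(x)+o_p(h^2+T^{-1/2}).$$
The term $S_fY(x)$ differs from the kernel sum in the theorem by $O_p(hr)$.

For $\|v\|\le1$, Lemma 1(a) gives $J_i(v)\le L(Th)^{-1/2}$. By (13), for all $i\ge1$,
$$|a_i(e_\circ)-a_i(0)|+|b_i(e_\circ)-b_i(0)|\le L\delta\{(Th)^{-1/2}+\delta\}=o(T^{-1/2}).$$
Also $a_i(0)=\int dG_i+O(L/T)$ and $b_i(0)=\beta_i+V^{-1}\int w\,dG_i+O(L/T)$. Substituting into $\check m$ and into $\check\beta_i=b_i(e_\circ)/b_1(e_\circ)$ completes the proof. ∎

### A.8 Proof of Corollary 1

The nonrandom part of $4\Theta$ is $(h/h_+)^2+h_-/h\asymp\Lambda-1$, and the random part is $O_p(\sqrt{nh/T})$.

In (i), $h_-/h_+\to0$ and $nh/T=(\sqrt n/T)\sqrt{nh^2}=o(\Lambda)$. The random part is therefore $o_p(\Lambda)$, and Theorem 1 gives the collapse probabilities. Inside the stated range, $s_\Theta\to1$ in probability exactly when $\Lambda\to1$, and in that case $\Pi\to0$ in probability. This proves the consistency claim.

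In (ii), $\Theta=ABh^2\{1+o_p(1)\}$ and $\Lambda\asymp1+nh^2$, so Theorem 1 applies directly.

In (iii), if $Th\to0$ or $Th\to\infty$, then $\Lambda\to\infty$ and the random part is $O_p(\sqrt{Th})=o_p(\Lambda)$. Theorem 1(ii) applies. If $Th\asymp1$, the random part of $\Theta$ is a sum of independent centered variables, with variance $\upsilon^2+o(1)$ and total third absolute moment $O(r)$. Apply Lyapunov's theorem and Theorem 1, and let $\epsilon\downarrow0$.

It remains to check that $\int\psi^2>0$. Let $[-b,b]$ be the convex hull of the support of $K$. As $a$ and $v-a$ increase to $b$, the fraction in the definition of $\psi$ equals
$$1+\{1-b^2/\mu_2+o(1)\}\int_a^bK<1.$$
The fraction equals 1 for $a\ge b$. Hence $\psi(v)<0$ for $v$ slightly below $2b$. ∎

### A.9 Proof of Proposition 1

Without noise, $\hat\beta_{i,k}=\varrho_k\beta_i$ for $i\ge2$, where $\varrho_k$ is the slope of $m$ on $\hat m_k$. Step (c) returns a constant plus $\{(1+B\varrho_k)/(1+B\varrho_k^2)\}Sm$. Therefore
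$$\varrho_{k+1}=\lambda\frac{1+B\varrho_k^2}{1+B\varrho_k},\qquad\varrho_{k+1}-\varrho_k=\frac{(\lambda-1)B\varrho_k^2-\varrho_k+\lambda}{1+B\varrho_k}.$$
The quadratic has a positive root exactly when $4B\lambda(\lambda-1)\le1$. Otherwise $\varrho_k$ increases from $\varrho_0>0$ and has no finite limit, so the coefficient of $Sm$ tends to zero. ∎

## References

Cohen, J. E. and Leplat, V. (2024). Efficient algorithms for regularized nonnegative scale-invariant low-rank approximation models. arXiv:2403.18517.

Fraysse, P. (2012). Recursive estimation in a class of models of deformation. arXiv:1205.0880.

Huang, J. Z., Shen, H. and Buja, A. (2008). Functional principal components analysis via penalized rank one approximation. *Electronic Journal of Statistics* 2, 678–695.

Kneip, A. and Engel, J. (1995). Model estimation in nonlinear regression under shape invariance. *Annals of Statistics* 23, 551–570.

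Kneip, A. and Gasser, T. (1988). Convergence and consistency results for self-modeling nonlinear regression. *Annals of Statistics* 16, 82–112.

Lawton, W. H., Sylvestre, E. A. and Maggio, M. S. (1972). Self modeling nonlinear regression. *Technometrics* 14, 513–532.

Ma, W., Feng, Y., Chen, K. and Ying, Z. (2013). Functional and parametric estimation in a semi- and nonparametric model with application to mass-spectrometry data. arXiv:1305.1385.

Rice, J. (1986). Convergence rates for partially splined models. *Statistics and Probability Letters* 4, 203–208.

Speckman, P. (1988). Kernel smoothing in partial linear models. *Journal of the Royal Statistical Society, Series B* 50, 413–436.

Van Keilegom, I. and Carroll, R. J. (2007). Backfitting versus profiling in general criterion functions. *Statistica Sinica* 17, 797–816.

Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. *Annals of Statistics* 38, 1885–1912.
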